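# A MAXIMUM PRINCIPLE WITHOUT COMPACTNESS OR CONVEXIFICATION FOR DIRECTIONALLY DIFFERENTIABLE SYSTEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for semilinear systems governed by an arbitrary $C_0$-semigroup on a separable reflexive space. The data are Lipschitz continuous and have one-sided directional derivatives along the optimal process. The mixed constraint satisfies an error bound, and the end point constraint is calm or has a convex target with nonempty interior. No compactness is assumed, no measures occur, and the adjoint inclusion holds with the limiting subdifferential itself rather than its convex hull. In particular, for Lipschitz minimizers of locally Lipschitz, directionally differentiable Lagrangians, the convex hull can be deleted from the nonsmooth Euler–Lagrange inclusion. Without directional differentiability the unconvexified principle is false.

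**1. Introduction.** We study the control system

$$\dot x(t)=Ax(t)+f(t,x(t),v(t),u(t)),\qquad t\in[0,T],\tag{1.1}$$

where $A$ is the generator of a semigroup on a Banach space $X$. The control $v$ takes values in a Banach space and the control $u$ in a metric space. Either may be absent.

PROBLEM MC. Minimize

$$J(x,v,u)=h^0(x(0),x(T))+\int_0^T f^0(t,x(t),v(t),u(t))\,dt\tag{1.2}$$

among the mild solutions of (1.1) that satisfy

$$x(0)\in\Omega_0,\qquad g(t,x(t),v(t),u(t))\in P\quad\text{a.e.},\tag{1.3}$$

$$h(x(0),x(T))\in\Omega.\tag{1.4}$$

Here $\Omega_0$, $P$ and $\Omega$ are closed convex sets.

Yong [23] sought a measure-free maximum principle for such a problem, with $f^0,g,h$ Lipschitz and $f$ continuously differentiable in $x$. He suggested that $f$ could also be taken Lipschitz when the system is parabolic.

There is a reason for that restriction. Approximation methods lead to adjoint equations $\dot\psi_n+A^*\psi_n=-F_n^*\psi_n$ whose coefficients converge only weakly. To pass to the limit in the product one needs compactness of the $\psi_n$. Even then, the limit is only known to lie in a convex hull. This second loss occurs in finite dimensions too. For the functional $\int\mathcal L(t,x,\dot x)\,dt$, the refined Euler–Lagrange condition reads

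$$\dot\psi(t)\in\operatorname{co}\{\zeta:(\zeta,\psi(t))\in\partial\mathcal L(t,\bar x(t),\dot{\bar x}(t))\},\tag{1.5}$$

where $\partial$ is the limiting subdifferential.

We show that neither compactness nor the convex hull is needed when the data have one-sided directional derivatives along the optimal process. This property holds for locally Lipschitz maps that are semialgebraic or piecewise $C^1$, for differences of continuous convex functions, and for compositions of these. It passes from a globally Lipschitz function to its superposition operator on $L^2$ of a bounded domain.

We work in separable reflexive spaces, assume an error bound for the mixed constraint, and assume that (1.4) is calm or that $\Omega$ has an interior point. With $H$ denoting the Hamiltonian, we obtain the maximum condition together with

$$(\dot\psi+A^*\psi,\,0)\in\partial_{(x,v)}\big[-H+\langle\varphi,g\rangle\big],\qquad \varphi\in L^\infty.\tag{1.6}$$

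The theorem applies, for instance, to $y_{tt}-\Delta y+\max(y_t,0)=u$ in any dimension, with any closed bounded control set in $L^2$. For Lipschitz minimizers of locally Lipschitz, directionally differentiable Lagrangians, it replaces (1.5) by

$$(\dot\psi(t),\psi(t))\in\partial\mathcal L(t,\bar x(t),\dot{\bar x}(t)).\tag{1.7}$$

To our knowledge (1.7) is new even in $\mathbf R^n$.

A simple example shows the gain. For $\mathcal L=\dot x^2-|x|$ with zero end points, the non-optimal arc $x\equiv0$ satisfies (1.5) and the Weierstrass condition. It violates (1.7), which requires both $\psi=0$ and $|\dot\psi|=1$. The sign in (1.6) matters, because $\partial(-H)\ne-\partial H$ in general. For $\mathcal L=\dot x^2+|x|$ the zero arc is optimal, although the unconvexified inclusion $-\dot\psi\in\partial_xH$ fails.

Our proof takes no limit of multipliers. The diffuse variations of Li and Yao [13], also used in [23], give a positively homogeneous but nonconvex tangent problem. We express its optimality by a sublinear functional, decrease that functional to a minimal one, and obtain the multiplier as a Fréchet derivative of the minimal functional.

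For (1.5) and the finite-dimensional nonsmooth maximum principle see [4, 5, 10, 11, 16, 21], and for mixed constraints see [6, 12]. Smooth infinite-dimensional dynamics are treated in [14]. Nonsmooth dynamics are treated under compactness assumptions in [1, 17, 24], and certain hyperbolic equations by regularization in [20]. Stronger stationarity conditions are known for elliptic and parabolic equations with sufficiently rich unconstrained controls [3, 15].

The closest precedent for our method is the work of Harder and Wachsmuth [9]. They obtained a nonconvex pointwise condition, M-stationarity, for a class of complementarity programs in Lebesgue spaces by combining multipliers of auxiliary linear programs. Their work suggested replacing the limit passage by an extremal choice within a convex set of multipliers. Minimal sublinear functionals come from a classical proof of the Hahn–Banach theorem [19], and sublinear majorants of directional derivatives are studied in [7]. Taking limiting subgradients after linearization is familiar from finite-dimensional complementarity programs [22].

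**2. Assumptions and the main result.** We write $d_P$ for the distance to a set $P$, and $N_P$ for the normal cone of a convex set. Products carry the sum norm. For a locally Lipschitz function $\Lambda$ on a separable reflexive space $Z$, the *limiting subdifferential* $\partial\Lambda(\bar z)$ consists of the weak limits of sequences of Fréchet subgradients at points tending to $\bar z$. Its closed convex hull is Clarke's gradient $\partial_C\Lambda(\bar z)$; see [16].

A map $\Lambda$ is *directionally differentiable* at $\bar z$ if the norm limit

$$\Lambda'(\bar z;z)=\lim_{\rho\downarrow0}\rho^{-1}[\Lambda(\bar z+\rho z)-\Lambda(\bar z)]$$

exists for each $z$. No uniformity in $z$ is required.

Call a positively homogeneous Lipschitz function $\ell$ on a Banach space *critical* if for every $\varepsilon>0$ there is a point $z_0$ such that

$$\ell(z_0+w)\ge\ell(z_0)-\varepsilon,\qquad\forall\,|w|\le1.\tag{2.1}$$

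By homogeneity, the radius $1$ may be replaced by any other. For a real function $\Lambda$ that is Lipschitz near $\bar z$ and directionally differentiable there, put

$$D\Lambda(\bar z)=\{\zeta\in Z^*:\ \Lambda'(\bar z;\cdot)-\langle\zeta,\cdot\rangle\ \text{is critical}\}.\tag{2.2}$$

We shall check in Lemma 3.3 that

$$D\Lambda(\bar z)\subset\partial\Lambda(\bar z)\subset\partial_C\Lambda(\bar z).\tag{2.3}$$

If $Z=\mathbf R$ and $a_-,a_+$ are the left and right derivatives, the definition gives

$$D\Lambda(\bar z)=[a_-,a_+]\ \text{ if }a_-\le a_+,\qquad D\Lambda(\bar z)=\{a_-,a_+\}\ \text{ if }a_->a_+.\tag{2.4}$$

Our first hypothesis fixes the setting.

(H1) The spaces $X,V,W,W_1$ are separable and reflexive, and $U$ is a complete separable metric space. The operator $A$ generates a $C_0$-semigroup $e^{At}$ on $X$. The sets $\Omega_0\subset X$, $P\subset W$ and $\Omega\subset W_1$ are closed and convex. The map

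$$(f,f^0,g):[0,T]\times X\times V\times U\to X\times\mathbf R\times W$$

is Borel, and $(h^0,h):X\times X\to\mathbf R\times W_1$ is locally Lipschitz.

Set $(\mathcal Ia)(t)=\int_0^te^{A(t-r)}a(r)\,dr$. A *process* is a triple $(x,v,u)$, with $x$ continuous, $v\in L^\infty(0,T;V)$ and $u$ measurable, along which $f$ and $f^0$ are integrable, (1.3) holds, and

$$x=e^{A\cdot}x(0)+\mathcal If(\cdot,x,v,u).$$

It is *admissible* if (1.4) holds as well.

A process $(\bar x,\bar v,\bar u)$ *locally minimizes* a functional over a class of processes if, for each $R$, there is an $\varepsilon>0$ such that no member of the class with

$$\|v\|_\infty\le R,\qquad\|x-\bar x\|_\infty+\|v-\bar v\|_{L^1}+\operatorname{meas}\{u\ne\bar u\}\le\varepsilon\tag{2.5}$$

gives a smaller value. We fix an admissible process $(\bar x,\bar v,\bar u)$ that locally minimizes $J$ over the admissible processes. A bar denotes evaluation along it. Let

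$$\mathcal V(t,x,u)=\{v\in V:g(t,x,v,u)\in P\}.$$

(H2) For every $R$ there are $L\ge1$ and $\delta>0$ with the following property. For almost every $t$ and all $u$, on the set $\{|x-\bar x(t)|\le\delta,\ |v|\le R\}$ the maps $f,f^0,g$ are bounded by $L$ and $L$-Lipschitz in $(x,v)$, and

$$\operatorname{dist}(v,\mathcal V(t,x,u))\le L\,d_P(g(t,x,v,u)).\tag{2.6}$$

(H3) For almost every $t$, the map $(f,f^0,g)(t,\cdot,\cdot,\bar u(t))$ is directionally differentiable at $(\bar x(t),\bar v(t))$. The map $(h^0,h)$ is directionally differentiable at $(\bar x(0),\bar x(T))$.

(H4) One of the following holds:

(a) $\Omega$ has nonempty interior;

(b) the problem is *calm*: for some $K\ge0$, the process $(\bar x,\bar v,\bar u)$ locally minimizes $J+Kd_\Omega(h(x(0),x(T)))$ over all processes.

*Remark 2.1.* Any of $V,W,W_1$ may be $\{0\}$. If $W=\{0\}$, there is no mixed constraint and (2.6) is automatic. Otherwise (2.6) is a regularity condition. It allows equalities and cones $P$ with empty interior, but excludes genuinely active pure state constraints. Case (H4)(a) covers a free terminal state and finitely many end point inequalities. A criterion for (b), valid even when the target is a point, is given in Section 6.

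The Hamiltonian is

$$H(t,x,v,u,\psi,\lambda)=\langle\psi,f(t,x,v,u)\rangle-\lambda f^0(t,x,v,u).$$

THEOREM 2.2 (Maximum Principle). *Under* (H1)–(H4) *there exist*

$$\lambda\ge0,\qquad\mu\in N_\Omega(\bar h),\qquad(\lambda,\mu)\ne0,\tag{2.7}$$

*and functions* $\psi\in C([0,T];X^*)$, $\zeta\in L^\infty(0,T;X^*)$, $\varphi\in L^\infty(0,T;W^*)$ *such that*

$$\psi(t)=e^{A^*(T-t)}\psi(T)-\int_t^Te^{A^*(r-t)}\zeta(r)\,dr,\qquad t\in[0,T],\tag{2.8}$$

$$(\psi(0),-\psi(T))\in D[\lambda h^0+\langle\mu,h\rangle](\bar x(0),\bar x(T))+N_{\Omega_0}(\bar x(0))\times\{0\}.\tag{2.9}$$

*For almost every* $t$ *one has* $\varphi(t)\in N_P(\bar g(t))$ *and*

$$(\zeta(t),0)\in D\big[-H(t,\cdot,\cdot,\bar u(t),\psi(t),\lambda)+\langle\varphi(t),g(t,\cdot,\cdot,\bar u(t))\rangle\big](\bar x(t),\bar v(t)),\tag{2.10}$$

$$H(t,\bar x(t),\bar v(t),\bar u(t),\psi(t),\lambda)=\max_{u\in U,\ v\in\mathcal V(t,\bar x(t),u)}H(t,\bar x(t),v,u,\psi(t),\lambda).\tag{2.11}$$

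*In case* (H4)(b) *one can take* $\lambda=1$.

By (2.3), the theorem remains true with $\partial$ or $\partial_C$ in place of $D$.

*Remark 2.3.* The multiplier of the mixed constraint does not enter the nontriviality condition (2.7). In [23] it does. Since $g\ge0$ there and $g$ vanishes along the optimal pair, the conclusions of [23, Theorem 2.4] are always satisfied by $(\psi,\psi^0,\varphi^0)=(0,0,-1)$. Condition (2.7) rules out this degeneracy.

**3. A multiplier rule for homogeneous maps.** We use Asplund's theorem: a continuous convex function on a Banach space with separable dual is Fréchet differentiable on a dense set [18, Chapter 2].

THEOREM 3.1. *Let* $Z$ *and* $Y$ *be Banach spaces, with* $Y^*$ *separable. Let* $\Phi:Z\to Y$ *be Lipschitz and positively homogeneous. Let* $\sigma_0:Y\to\mathbf R$ *be continuous and sublinear, and suppose that* $\sigma_0\circ\Phi\ge0$. *Then there is* $y^*\in Y^*$ *with* $y^*\le\sigma_0$ *such that* $\langle y^*,\Phi(\cdot)\rangle$ *is critical.*

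*Proof.* Let $\mathcal S$ be the family of sublinear functionals $\sigma:Y\to\mathbf R$ with $\sigma\le\sigma_0$ and $\sigma\circ\Phi\ge0$. Every member satisfies $\sigma(y)\ge-\sigma_0(-y)$ and is Lipschitz. The pointwise infimum of a chain in $\mathcal S$ belongs to $\mathcal S$. By Zorn's lemma, $\mathcal S$ has a minimal element $\sigma$.

We claim that

$$\inf_{z\in Z}\sigma(\Phi(z)-e)=-\sigma(e),\qquad\forall\,e\in Y.\tag{3.1}$$

Denote the infimum by $-\alpha$. The inequality $0\le\sigma(\Phi(z))\le\sigma(\Phi(z)-e)+\sigma(e)$ gives $\alpha\le\sigma(e)$. Taking $z=0$ gives $\sigma(-e)+\alpha\ge0$. Define

$$\sigma_1(y)=\inf_{s\ge0}\,[\sigma(y-se)+s\alpha].$$

Since $\sigma(y-se)\ge s\sigma(-e)-\sigma(-y)$, this functional is finite. It is sublinear, and $\sigma_1\le\sigma$. For $s>0$,

$$\sigma(\Phi(z)-se)+s\alpha=s\,[\sigma(\Phi(z/s)-e)+\alpha]\ge0.$$

The left side is also nonnegative for $s=0$. Thus $\sigma_1\in\mathcal S$, and minimality gives $\sigma(e)=\sigma_1(e)\le\alpha$. This proves (3.1).

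Now choose a point $e$ at which $\sigma$ has a Fréchet derivative $y^*$. Subadditivity gives $y^*\le\sigma\le\sigma_0$. Let $k$ be a Lipschitz constant of $\Phi$, and let $\varepsilon>0$. Choose $r>0$ such that

$$\sigma(e+y)\le\sigma(e)+\langle y^*,y\rangle+\varepsilon r/2,\qquad\forall\,|y|\le kr.$$

By (3.1) there is $z_1$ with $\sigma(\Phi(z_1)-e)\le-\sigma(e)+\varepsilon r/2$. For $|w|\le1$ we obtain

$$\begin{aligned}0\le\sigma(\Phi(z_1+rw))&\le\sigma(\Phi(z_1)-e)+\sigma\big(e+\Phi(z_1+rw)-\Phi(z_1)\big)\\&\le\varepsilon r+\langle y^*,\Phi(z_1+rw)-\Phi(z_1)\rangle.\end{aligned}$$

Division by $r$ gives (2.1) with $z_0=z_1/r$. ∎

The functional $y^*$ does not depend on $\varepsilon$, which is why no compactness will be needed. The next lemma explains why no convex hull appears.

LEMMA 3.2. *Let* $(S,m)$ *be a finite measure space and* $Z$ *a separable Banach space. Let* $\ell(s,z)$ *be measurable in* $s$, *and positively homogeneous and* $k(s)$*-Lipschitz in* $z$, *where* $k\in L^2(S)$. *If*

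$$I(z)=\int_S\ell(s,z(s))\,dm$$

*is critical on* $L^2(S;Z)$, *then* $\ell(s,\cdot)$ *is critical for almost every* $s$.

*Proof.* Put

$$\omega(s)=\inf_{z\in Z}\ \sup_{|w|\le1}\,[\ell(s,z)-\ell(s,z+w)]\ge0.$$

Both operations can be restricted to countable dense sets, so $\omega$ is measurable. We must show that $\omega=0$ almost everywhere.

Suppose that $\omega>c>0$ on a set $S_0$ of positive measure. Fix a dense sequence in the unit ball of $Z$, and let $z_0\in L^2(S;Z)$ be arbitrary. For $s\in S_0$, let $w(s)$ be the first term of the sequence for which

$$\ell(s,z_0(s)+w(s))<\ell(s,z_0(s))-c.$$

Put $w=0$ elsewhere. Then $w$ is measurable, $\|w\|_{L^2}\le m(S)^{1/2}$, and $I(z_0+w)\le I(z_0)-c\,m(S_0)$. As $z_0$ was arbitrary, $I$ is not critical. ∎

LEMMA 3.3. *If* $Z$ *is separable and reflexive, then* $D\Lambda(\bar z)\subset\partial\Lambda(\bar z)$.

*Proof.* We use the fuzzy sum rule [16, Section 2.4]. If the sum of a Lipschitz function and a proper lower semicontinuous function on $Z$ has a local minimum, then the two functions have Fréchet subgradients, at points arbitrarily near the minimizer, whose sum is arbitrarily small.

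After subtracting a linear functional, we may assume that $0\in D\Lambda(\bar z)$ and prove that $0\in\partial\Lambda(\bar z)$. Let $Z_n$ be increasing finite-dimensional subspaces with dense union. Choose $z_0$ as in (2.1) for $\ell=\Lambda'(\bar z;\cdot)$ and $\varepsilon=1/n$.

The difference quotients of $\Lambda$ are equi-Lipschitz, so they converge uniformly on compact sets. Hence, for some small $\rho>0$ with $\rho(|z_0|+1)<1/n$,

$$\Lambda(\bar z+\rho z_0+w)\ge\Lambda(\bar z+\rho z_0)-2\rho/n,\qquad w\in Z_n,\ |w|\le\rho.$$

Thus $\Lambda(\bar z+\rho z_0+w)+3|w|/n$ attains its minimum over this ball of $Z_n$ at an interior point. Apply the sum rule, taking as second function $3|w|/n$ plus the indicator of $Z_n$. We get a Fréchet subgradient $\zeta_n$ of $\Lambda$, at a point within $2/n$ of $\bar z$, whose restriction to $Z_n$ has norm at most $4/n$. The $\zeta_n$ are bounded by the Lipschitz constant, so they tend weakly to zero. ∎

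**4. Proof of the main result.** All measurable selections below are supplied by Aumann's theorem [2, Chapter III]. It states that a Lebesgue$\,\otimes\,$Borel measurable subset of the product of $[0,T]$ with a Polish space has a measurable projection on $[0,T]$, and admits a measurable selection over that projection.

We first treat the two cases of (H4) together. In case (b), put

$$\Theta(j,e)=j+Kd_\Omega(e),\qquad (j,e)\in\mathbf R\times W_1.$$

If $\bar h$ is an interior point of $\Omega$, then (b) holds with $K=0$. In the remaining case, let $p_\Omega$ be the Minkowski gauge of $\Omega$ about an interior point, so that $p_\Omega(\bar h)=1$, and put

$$\Theta(j,e)=\max\{j-\bar J,\ p_\Omega(e)-1\}.$$

In each case $\Theta$ is continuous and convex, and the optimal process locally minimizes $\Theta(J,h)$ over all processes. Every $(\lambda,\mu)\in\partial\Theta(\bar J,\bar h)$ satisfies (2.7), with $\lambda=1$ in case (b). Let $\kappa$ be the directional derivative of $\Theta$ at $(\bar J,\bar h)$. It is the support function of $\partial\Theta(\bar J,\bar h)$.

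Denote the derivatives in (H3), in the direction $(\xi,\eta)\in X\times V$, by $f'(t;\xi,\eta)$, $f^{0\prime}(t;\xi,\eta)$ and $g'(t;\xi,\eta)$. They are measurable in $t$, and positively homogeneous and uniformly Lipschitz in $(\xi,\eta)$. We write $h^{0\prime}$ and $h'$ for the end point derivatives. Put

$$\tau(t,a)=d_P'(\bar g(t);a)=\max\{\langle\varphi,a\rangle:\varphi\in N_P(\bar g(t)),\ |\varphi|\le1\}.$$

A *comparison control* is a measurable pair $(v,u)$, with $v$ bounded, such that $g(t,\bar x(t),v(t),u(t))\in P$ almost everywhere. Let $\mathcal K$ be the convex cone of triples $k=(\xi_0,b,b^0)$ generated by

$$(x_0-\bar x(0),0,0)\quad\text{and}\quad\big(0,\ f(\cdot,\bar x,v,u)-\bar f,\ f^0(\cdot,\bar x,v,u)-\bar f^0\big),$$

where $x_0\in\Omega_0$ and $(v,u)$ is a comparison control.

PROPOSITION 4.1. *There is a constant* $C_0$ *with the following property. Let* $k=(\xi_0,b,b^0)\in\mathcal K$ *and* $\eta\in L^2(0,T;V)$, *and let* $\xi$ *be the continuous solution of*

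$$\xi=e^{A\cdot}\xi_0+\mathcal I[f'(\cdot;\xi,\eta)+b].\tag{4.1}$$

*Set*

$$j=h^{0\prime}(\xi_0,\xi(T))+\int_0^T[f^{0\prime}(t;\xi,\eta)+b^0]\,dt,\qquad\gamma=\int_0^T\tau(t,g'(t;\xi,\eta))\,dt.$$

*Then*

$$\kappa\big(j,h'(\xi_0,\xi(T))\big)+C_0\gamma\ge0.\tag{4.2}$$

*Proof.* All the quantities depend continuously on $\eta\in L^2$, so we may assume that $\eta$ is bounded. Write $(b,b^0)$ as a finite sum $\sum_i\theta_i(b_i,b_i^0)$, where $\theta_i\ge0$ and $(b_i,b_i^0)$ comes from a comparison control $(v_i,u_i)$.

*Step 1: diffuse variations.* For small $\rho>0$ there are disjoint sets $E_i\subset[0,T]$ of measure $\rho\theta_iT$ such that

$$\|\mathcal I[(1_{E_i}-\rho\theta_i)b_i]\|_\infty+\Big|\int_0^T(1_{E_i}-\rho\theta_i)b_i^0\,dt\Big|\le\rho^2.\tag{4.3}$$

Indeed, divide $[0,T]$ into equal cells and assign to $E_i$ the fraction $\rho\theta_i$ of each cell. The operators $a\mapsto\int(1_{E_i}-\rho\theta_i)a\,dt$ on $L^1(0,T;X)$ have norm at most one. As the mesh tends to zero, they tend to zero on continuous functions, and hence uniformly on compact subsets of $L^1$. The family $\{1_{[0,t]}e^{A(t-\cdot)}b_i:t\in[0,T]\}$ is such a subset. The scalar term is treated in the same way.

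Put $E=\bigcup E_i$ and $x_\rho=\bar x+\rho\xi$, and define

$$(v_\rho,u_\rho)=(v_i,u_i)\ \text{ on }E_i,\qquad(v_\rho,u_\rho)=(\bar v+\rho\eta,\bar u)\ \text{ off }E.$$

For small $\rho$ we have $x_\rho(0)\in\Omega_0$. By (H2), (H3) and dominated convergence,

$$f(\cdot,x_\rho,v_\rho,u_\rho)=\bar f+\rho f'(\cdot;\xi,\eta)+\sum_i1_{E_i}b_i+o(\rho)\quad\text{in }L^1,$$

and likewise for $f^0$. Here the set $E$ contributes an error $O(\rho^2)$. With (4.1) and (4.3), this gives

$$\begin{gathered}\|x_\rho-e^{A\cdot}x_\rho(0)-\mathcal If(\cdot,x_\rho,v_\rho,u_\rho)\|_\infty=o(\rho),\\ J(x_\rho,v_\rho,u_\rho)=\bar J+\rho j+o(\rho).\end{gathered}\tag{4.4}$$

Let $L_0$ be the constant of (H2) for $R_0=\|\bar v\|_\infty+2$. Choose $R\ge R_0$ larger than every $\|v_i\|_\infty+1$, and let $L_1\ge L_0$ be a constant for $R$. Put $L(t)=L_1$ on $E$ and $L(t)=L_0$ off $E$. The function

$$d(t)=d_P(g(t,x_\rho(t),v_\rho(t),u_\rho(t)))$$

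is $O(\rho)$ in $L^\infty$. Since $\operatorname{meas}E=O(\rho)$, dominated convergence gives

$$\int_0^TL(t)^2d(t)\,dt=L_0^2\gamma\rho+o(\rho),\qquad\int_0^TL(t)^3\,dt\to TL_0^3.\tag{4.5}$$

*Step 2: correction to a process.* We use an iteration of Filippov type. Starting from $(x^0,v^0)=(x_\rho,v_\rho)$, select measurably $v^{n+1}(t)\in\mathcal V(t,x^n(t),u_\rho(t))$ with

$$|v^{n+1}(t)-v^n(t)|\le2L(t)\,d_P(g(t,x^n(t),v^n(t),u_\rho(t))).$$

This is possible by (2.6). Then set

$$x^{n+1}=e^{A\cdot}x_\rho(0)+\mathcal If(\cdot,x^n,v^{n+1},u_\rho).$$

Let $M=\sup_{t\le T}\|e^{At}\|$. By (4.4) and (4.5),

$$|v^1(t)-v^0(t)|\le2L(t)d(t),\qquad\|x^1-x^0\|_\infty\le2ML_0^2\gamma\rho+o(\rho).$$

For $n\ge1$ we have $g(t,x^{n-1},v^n,u_\rho)\in P$. Therefore

$$|v^{n+1}(t)-v^n(t)|\le2L(t)^2|x^n(t)-x^{n-1}(t)|,$$

$$|x^{n+1}(t)-x^n(t)|\le3M\int_0^tL(r)^3|x^n(r)-x^{n-1}(r)|\,dr.$$

Iterating the last inequality yields

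$$\sum_{n\ge0}\|x^{n+1}-x^n\|_\infty\le\|x^1-x^0\|_\infty\exp\Big(3M\int_0^TL(t)^3\,dt\Big).$$

By induction, the iterates stay uniformly within $O(\rho)$ of $(x_\rho,v_\rho)$. For small $\rho$ this justifies each use of (H2).

The iterates converge uniformly, outside a null set, to a pair $(\tilde x,\tilde v)$. Since $P$ is closed, $(\tilde x,\tilde v,u_\rho)$ is a process. The preceding estimates give

$$\|\tilde x-x_\rho\|_\infty+|J(\tilde x,\tilde v,u_\rho)-\bar J-\rho j|\le C\gamma\rho+o(\rho).\tag{4.6}$$

By (4.5), $C$ depends only on $L_0,M,T$ and the local Lipschitz constant of $h^0$. In particular, it is independent of $k$ and $\eta$.

For small $\rho$ this process lies in the neighborhood (2.5), so its value of $\Theta(J,h)$ is at least $\Theta(\bar J,\bar h)$. Subtract, divide by $\rho$, and let $\rho\downarrow0$. Since $\Theta$ and $h$ are locally Lipschitz, (4.6) gives (4.2). ∎

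We now put (4.2) in the form required by Theorem 3.1. All $L^2$ spaces below are over $(0,T)$. Let

$$Z=L^2(X\times V)\times X^2,\qquad Y=L^2(X)\times L^2(X)\times L^2(\mathbf R)\times L^2(W)\times X^2\times\mathbf R\times W_1.$$

The space $Y$ is separable and reflexive. For $c=(c_0,c_1)\in X^2$, define

$$\Phi(\xi,\eta,c)=\big(\xi,\ f'(\cdot;\xi,\eta),\ f^{0\prime}(\cdot;\xi,\eta),\ g'(\cdot;\xi,\eta),\ c,\ h^{0\prime}(c),\ h'(c)\big).$$

This map from $Z$ to $Y$ is Lipschitz and positively homogeneous.

For $y=(\xi,a,a^0,a^1,c,e^0,e)\in Y$ and $k=(\xi_0,b,b^0)\in\mathcal K$, put

$$\hat\xi=e^{A\cdot}\xi_0+\mathcal I(a+b),\qquad r(y,k)=\|\hat\xi-\xi\|_{L^1}+|\xi_0-c_0|+|\hat\xi(T)-c_1|,$$

$$\Sigma(y,k)=\kappa\Big(e^0+\int_0^T(a^0+b^0)\,dt,\ e\Big)+C_0\int_0^T\tau(t,a^1)\,dt+C_1r(y,k).$$

If $C_1$ is large enough, then

$$\Sigma(\Phi(z),k)\ge0,\qquad\forall\,z\in Z,\ k\in\mathcal K.\tag{4.7}$$

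To see this, let $y=\Phi(\xi,\eta,c)$, and let $\tilde\xi$ solve (4.1) with the data $k,\eta$. Then

$$\tilde\xi-\hat\xi=\mathcal I[f'(\cdot;\tilde\xi,\eta)-f'(\cdot;\xi,\eta)].$$

Gronwall's inequality gives $\|\tilde\xi-\hat\xi\|_\infty\le C\|\hat\xi-\xi\|_{L^1}$. Hence

$$\|\tilde\xi-\xi\|_{L^1}+|(\xi_0,\tilde\xi(T))-c|\le Cr(y,k).$$

So the first two terms of $\Sigma(y,k)$ differ from the left side of (4.2), evaluated at $\tilde\xi$, by at most a fixed multiple of $r(y,k)$. This proves (4.7).

The function $\Sigma$ is jointly sublinear, and Lipschitz in $y$ uniformly in $k$. Also $\Sigma(0,k)\ge0$ by (4.7). Consequently

$$\sigma_0(y)=\inf_{k\in\mathcal K}\Sigma(y,k)$$

is finite, continuous and sublinear, and $\sigma_0\circ\Phi\ge0$. Theorem 3.1 provides $y^*\le\sigma_0$ such that $\langle y^*,\Phi(\cdot)\rangle$ is critical.

It remains to identify $y^*$. Let $\mathcal C$ be the set of all $m=(\lambda,\mu,\varphi,\zeta,q_0,q_1)$ such that $(\lambda,\mu)\in\partial\Theta(\bar J,\bar h)$, the vectors $q_0,q_1\in X^*$ have norm at most $C_1$, and the measurable functions $\varphi,\zeta$ satisfy

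$$\varphi(t)\in N_P(\bar g(t)),\qquad|\varphi(t)|\le C_0,\qquad|\zeta(t)|\le C_1\quad\text{a.e.}$$

With $\varphi\in L^2(W^*)$ and $\zeta\in L^2(X^*)$, this set is convex and weakly compact. By measurable selection, $\Sigma=\max_{m\in\mathcal C}B_m$, where

$$\begin{aligned}B_m(y,k)={}&\lambda e^0+\langle\mu,e\rangle+\langle q_0,\xi_0-c_0\rangle+\langle q_1,\hat\xi(T)-c_1\rangle\\&+\int_0^T\big[\lambda(a^0+b^0)+\langle\varphi,a^1\rangle+\langle\zeta,\hat\xi-\xi\rangle\big]dt.\end{aligned}$$

The function $B_m(y,k)-\langle y^*,y\rangle$ is affine and weakly continuous in $m\in\mathcal C$, and affine on the convex set $Y\times\mathcal K$. Its maximum over $m$ is always nonnegative. The minimax theorem [19] therefore gives a single $m\in\mathcal C$ for which it is nonnegative on all of $Y\times\mathcal K$. Thus

$$\langle y^*,y\rangle=B_m(y,0)\quad\forall\,y\in Y,\qquad B_m(0,k)\ge0\quad\forall\,k\in\mathcal K.\tag{4.8}$$

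Define $\psi$ by (2.8) with $\psi(T)=-q_1$. It is continuous because $X$ is reflexive. Fubini's theorem gives

$$\langle q_1,\hat\xi(T)\rangle+\int_0^T\langle\zeta,\hat\xi\rangle\,dt=-\langle\psi(0),\xi_0\rangle-\int_0^T\langle\psi,a+b\rangle\,dt.$$

The second part of (4.8) becomes

$$\langle q_0-\psi(0),\xi_0\rangle+\int_0^T[\lambda b^0-\langle\psi,b\rangle]\,dt\ge0,\qquad\forall\,k\in\mathcal K.\tag{4.9}$$

The generators of the first kind give

$$\psi(0)-q_0\in N_{\Omega_0}(\bar x(0)).\tag{4.10}$$

The generators of the second kind give (2.11). Otherwise, for some $R$, a feasible pair $(v,u)$ with $|v|\le R$ and a strictly larger Hamiltonian would exist at each time in a set of positive measure. A measurable selection, extended by $(\bar v,\bar u)$, would violate (4.9).

Finally, the first part of (4.8) gives

$$\begin{aligned}\langle y^*,\Phi(\xi,\eta,c)\rangle={}&\int_0^T\big[\lambda f^{0\prime}(t;\xi,\eta)-\langle\psi,f'(t;\xi,\eta)\rangle+\langle\varphi,g'(t;\xi,\eta)\rangle-\langle\zeta,\xi\rangle\big]dt\\&+\big[\lambda h^{0\prime}(c)+\langle\mu,h'(c)\rangle-\langle q_0,c_0\rangle-\langle q_1,c_1\rangle\big].\end{aligned}$$

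This function is critical. Its two summands depend on separate variables, so each is critical. Lemma 3.2, applied to the first, gives (2.10). Criticality of the second means that

$$(q_0,q_1)\in D[\lambda h^0+\langle\mu,h\rangle](\bar x(0),\bar x(T)).$$

Together with (4.10), this gives (2.9). Theorem 2.2 is proved. ∎

**5. Applications.** We begin with the calculus of variations.

COROLLARY 5.1. *Let* $\mathcal L:[0,T]\times\mathbf R^n\times\mathbf R^n\to\mathbf R$ *be Borel. Assume that it is bounded and Lipschitz in* $(x,v)$ *on bounded sets, uniformly in* $t$. *Let a Lipschitz arc* $\bar x$ *minimize* $\int_0^T\mathcal L(t,x,\dot x)\,dt$ *among the Lipschitz arcs with the same end points. Suppose that* $\mathcal L(t,\cdot,\cdot)$ *is directionally differentiable at* $(\bar x(t),\dot{\bar x}(t))$ *for almost every* $t$. *Then there is a Lipschitz arc* $\psi$ *such that, almost everywhere,* (1.7) *holds and*

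$$\mathcal L(t,\bar x(t),v)-\mathcal L(t,\bar x(t),\dot{\bar x}(t))\ge\langle\psi(t),v-\dot{\bar x}(t)\rangle,\qquad\forall\,v\in\mathbf R^n.$$

*Proof.* Take $A=0$, $f=v$, $f^0=\mathcal L$, $h^0=0$, $h=x(T)$, $\Omega_0=\{\bar x(0)\}$ and $\Omega=\{\bar x(T)\}$. Only calmness needs checking.

For a process satisfying (2.5), the complement of $G=\{t:|v(t)|\le\|\bar v\|_\infty+1\}$ has measure at most $\varepsilon$. Adding $1_G(\bar x(T)-x(T))/\operatorname{meas}G$ to $v$ produces an admissible process. Let $L_0$ and $L_1$ be the constants of (H2) for $\|\bar v\|_\infty+2$ and $R$. For small $\varepsilon$, the cost changes by at most

$$(L_0+TL_0+\varepsilon L_1)\,|x(T)-\bar x(T)|.$$

So (H4)(b) holds with $K=L_0+TL_0+1$. ∎

COROLLARY 5.2. *Let* $\Gamma$ *be a Lipschitz multifunction on* $\mathbf R^n$ *with nonempty compact values and graph* $G$. *Suppose that* $d_G$ *is directionally differentiable at the points of* $G$, *as it is when* $G$ *is semialgebraic. Let* $\bar x$ *minimize* $h^0(x(0),x(T))$ *subject to* $\dot x\in\Gamma(x)$, $x(0)\in\Omega_0$ *and* (1.4), *where the end point data satisfy* (H1), (H3) *and* (H4). *Then* (2.7) *and* (2.9) *hold with a Lipschitz arc* $\psi$ *satisfying*

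$$(\dot\psi,\psi)\in N_G(\bar x,\dot{\bar x}),\qquad\langle\psi,\dot{\bar x}\rangle=\max_{v\in\Gamma(\bar x)}\langle\psi,v\rangle\quad\text{a.e.},$$

*where* $N_G$ *is the limiting normal cone.*

*Proof.* Take $A=0$, $f=v$, $f^0=0$, $g=d_G$ and $P=(-\infty,0]$. If $k$ is a Lipschitz constant of $\Gamma$, then $\operatorname{dist}(v,\Gamma(x))\le(1+k)d_G(x,v)$, which is (2.6). Since $\varphi\ge0$, (2.10) and (2.3) give $(\dot\psi,\psi)\in\varphi\,\partial d_G(\bar x,\dot{\bar x})\subset N_G(\bar x,\dot{\bar x})$. ∎

Next, let $\mathcal O\subset\mathbf R^n$ be bounded and open. Let $\beta:\mathbf R\to\mathbf R$ be Lipschitz, with one-sided derivatives $\beta'_\pm$ at every point. Consider

$$y_{tt}-\Delta y+\beta(y_t)=u,\qquad y|_{\partial\mathcal O}=0,\tag{5.1}$$

with given initial data in $H_0^1\times L^2$ and a free terminal state. The control set $U$ is any closed bounded subset of $L^2(\mathcal O)$. It may be nonconvex, and its elements may be supported in a small subdomain. The cost is

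$$\int_0^T\Big[\tfrac12\|y(t)-y_d(t)\|_{L^2}^2+c(u(t))\Big]dt,$$

where $y_d\in L^\infty(0,T;L^2)$ and $c$ is bounded and Borel. The semigroup here is a unitary group, and the nonlinearity is not compact on the energy space unless $\beta$ is constant.

COROLLARY 5.3. *For every optimal pair* $(\bar y,\bar u)$ *there are a bounded measurable function* $\theta$ *and a mild solution* $(q,p)\in C([0,T];H^{-1}\times L^2)$ *of*

$$q_t=-\Delta p+\bar y-y_d,\qquad p_t=-q+\theta p,\qquad q(T)=p(T)=0,$$

*with the following properties, each holding almost everywhere:*

(i) $\bar u(t)$ *maximizes* $\langle p(t),u\rangle-c(u)$ *over* $U$;

(ii) $\theta$ *lies between* $\beta'_-(\bar y_t)$ *and* $\beta'_+(\bar y_t)$;

(iii) $\theta$ *equals one of these two values wherever* $p\,[\beta'_+(\bar y_t)-\beta'_-(\bar y_t)]<0$.

*Proof.* Take $X=H_0^1\times L^2$, $A(x_1,x_2)=(x_2,\Delta x_1)$ and $f=(0,u-\beta(x_2))$. Hypothesis (H3) follows from dominated convergence. Theorem 2.2 applies with $\lambda=1$ and $\psi(T)=0$.

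Write $\psi=(q,p)$ and $\zeta=(\zeta_1,\chi)$. By (2.10), $\zeta_1=\bar y-y_d$, and for almost every $t$ the functional

$$z\mapsto\int_{\mathcal O}[p(t)\,\beta'(\bar y_t(t);z)-\chi(t)z]$$

is critical on $L^2(\mathcal O)$. Lemma 3.2, now applied in the space variable, gives $\chi\in D(p\beta)(\bar y_t)$ pointwise almost everywhere. Put $\theta=\chi/p$ where $p\ne0$, and $\theta=\beta'_+(\bar y_t)$ elsewhere. The assertions follow from (2.4). ∎

**6. The role of (H3) and (H4).** Neither hypothesis can be omitted from Theorem 2.2.

EXAMPLE 6.1. *Without directional differentiability the theorem fails, even with* $\partial$ *in place of* $D$.

Let $X=\mathbf C=\mathbf R^2$ and $T=1$. Consider $\dot x=u$ with $|u|\le1$, $x(0)=0$ and a free terminal state. For $r>0$ put

$$N(r)=\log\log(e^e+1/r),\qquad\omega(r)=r/N(r).$$

The function $N\ge1$ is decreasing, and $r|N'(r)|\le1/e$. As $r\downarrow0$, we have $N(r)\to\infty$ and $rN'(r)\to0$. Define

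$$S(t,x)=\frac{\operatorname{Re}(xe^{itN(|x|)})}{N(|x|)},\qquad\theta(t,x)=S_t(t,x)=\operatorname{Re}(ixe^{itN(|x|)}),$$

and extend $\omega,S,\theta$ by zero at the origin. Then $S$ and $\omega(|\cdot|)$ are $C^1$, the function $\theta$ is Lipschitz in $x$, and

$$|S|\le\omega(|x|),\qquad|\nabla_xS|\le2/N(|x|).$$

Take the cost

$$J=\omega(|x(1)|)+\int_0^1[\theta(t,x)+2\omega(|x|)+2\omega(|u|)]\,dt.$$

Along any trajectory, $\int\theta\,dt=S(1,x(1))-\int\nabla_xS\cdot u\,dt$. Also $|u|/N(|x|)\le\max\{\omega(|x|),\omega(|u|)\}$. Hence $J\ge0$, and the zero process is optimal.

Here $\mu=0$, so we may take $\lambda=1$. Since $\omega(r)=o(r)$, the maximum condition forces $\psi=0$. The adjoint inclusion would then require $0\in\partial_x\theta(t,0)$.

However, $|\nabla_x\theta|\to1$ as $x\to0$. For $t>0$ there is no Fréchet subgradient at the origin, because $\liminf_{r\downarrow0}\theta(t,rx)/r=-1$ for every unit vector $x$. Thus $\partial_x\theta(t,0)$ lies on the unit circle, a contradiction.

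EXAMPLE 6.2. *Without* (H4) *the theorem, as stated with* $D$, *fails for a finite-dimensional equality constraint.*

Consider the winding map $w(z)=z^2/|z|$ of $\mathbf C$, and the Hopf map $\pi(q)=qi\bar q/|q|$ from the quaternions to the imaginary quaternions, both extended by zero. They are Lipschitz, positively homogeneous, norm preserving and surjective, and they are submersions off the origin. By lifting segments, each maps every ball of radius $r$ onto a set containing the ball of radius $cr$ about the image of its center, for some fixed $c>0$. The same is therefore true, with another $c$, of

$$\Psi=(\pi\times\mathrm{id}_{\mathbf R})\circ(w\times\mathrm{id}_{\mathbf R^3}):\mathbf R^5\to\mathbf R^4.$$

In particular, $\langle\mu,\Psi\rangle$ is critical only if $\mu=0$.

The restriction $\Psi:S^4\to S^3$ represents twice an element of $\pi_4(S^3)=\mathbf Z/2$, so it is null-homotopic. Hence there is a nowhere vanishing Lipschitz map $\tilde\Psi$ equal to $\Psi$ outside the unit ball. Put

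$$h(s,z)=s^2\tilde\Psi(z/s^2)\quad(s\ne0),\qquad h(0,z)=\Psi(z).$$

This map is locally Lipschitz and vanishes only at the origin. Its directional derivative there is $(s,z)\mapsto\Psi(z)$, since $h-\Psi=O(s^2)$.

Now minimize $s(0)$ subject to $\dot s=0$, $\dot z=0$ and $h(s(0),z(0))=0$. The zero arc is the only admissible one. Conditions (2.8)–(2.10) would give $\psi=0$ and make $\lambda s+\langle\mu,\Psi(z)\rangle$ critical. This forces $(\lambda,\mu)=0$.

We finish by showing that calmness can fail only at a limit of almost abnormal extremals. The target may be any closed convex set, including a single point.

PROPOSITION 6.3. *Assume* (H1)–(H3), *with* $V=W=\{0\}$, $\Omega_0$ *a point, and* $h(x_0,x_1)=x_1$. *Suppose that* $f(t,\cdot,u)$ *is directionally differentiable everywhere. If* (H4)(b) *fails, there are processes* $(x_n,u_n)$ *converging to* $(\bar x,\bar u)$ *in the sense of* (2.5), *numbers* $\varepsilon_n\to0$, *and mild solutions of*

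$$\dot\psi_n+A^*\psi_n\in D\langle-\psi_n,f(t,\cdot,u_n)\rangle(x_n),\qquad-\psi_n(T)\in\partial d_\Omega(x_n(T)),$$

*such that* $|\psi_n(T)|=1$ *and*

$$\sup_{u\in U}\langle\psi_n,f(t,x_n,u)-f(t,x_n,u_n)\rangle\le\varepsilon_n\quad\text{a.e.}$$

*Proof.* Give the controls the complete metric $\varrho(u,u')=\operatorname{meas}\{u\ne u'\}$. On a small closed ball about $\bar u$, the trajectory $x_u$ and the cost are well defined and Lipschitz, by (H2) and Gronwall's inequality. Let $C>0$ be a Lipschitz constant of the cost.

If calmness fails, there are controls $u_n'\to\bar u$ with

$$J(u_n')+nd_n<\bar J,\qquad d_n=d_\Omega(x_{u_n'}(T)).$$

In particular, $nd_n\to0$. Put $\varepsilon_n=C/n$. Ekeland's principle [8] gives a control $u_n$, with $\varrho(u_n,u_n')\le d_n/\varepsilon_n$, that minimizes

$$u\mapsto d_\Omega(x_u(T))+\varepsilon_n\varrho(u,u_n)$$

on the ball. Then $u_n\to\bar u$ and $J(u_n)\le J(u_n')+nd_n<\bar J$. For large $n$, optimality of $\bar u$ implies that $x_n=x_{u_n}$ ends outside $\Omega$.

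Apply Theorem 2.2 to this free end point problem, with $h^0=d_\Omega(x(T))$ and $f^0=\varepsilon_n1_{\{u\ne u_n(t)\}}$, using a Borel representative of $u_n$. Subgradients of $d_\Omega$ outside $\Omega$ have norm one, and the assertions follow. ∎

The arcs in this proposition satisfy $|\dot\psi_n+A^*\psi_n|\le L|\psi_n|$ in the mild sense, so they are uniformly bounded. In its setting, calmness therefore holds whenever there is a $c>0$ such that

$$\int_0^T\sup_{u\in U}\langle\psi(t),f(t,\bar x(t),u)-\bar f(t)\rangle\,dt\ge c\,|\psi(T)|\tag{6.1}$$

for all solutions of (2.8) with $|\zeta|\le L|\psi|$. This observability inequality serves here in place of the finite codimensionality condition of [14, 23].

We have not decided whether Theorem 2.2, with $\partial$ or $\partial_C$ in place of $D$, extends to non-calm finite-dimensional equality constraints for every semigroup.
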